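# Nash Social Welfare without Values or without Sorting: Limits under Identical Additive Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the division of indivisible goods among $n$ agents with a common additive valuation, with the aim of maximizing Nash social welfare. Barman, Krishnamurthy and Vaish obtained a $1.061$-approximation by sorting the goods and giving each to a currently poorest agent. We ask how far this algorithm can be simplified. Dropping either the numerical values or the sorting step leaves a natural rule with ratio $e^{1/e}\approx1.4447$. We prove lower bounds for both restricted models and give algorithms that meet them.

First, if only the *ranking* of the goods is known, we determine the optimal ratio of randomized algorithms for every $n\ge2$. It always exceeds $1.1$ and converges to $\exp(e^{1-e})\approx1.1965$. For all sufficiently large $n$, a deterministic picking sequence attains it. Second, if the goods arrive *online* in adversarial order, we give a deterministic algorithm with ratio at most $3^{1/3}\approx1.4422$ for every $n\ge1000$. No deterministic online algorithm does better when $n$ is a multiple of three.

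## 1 Introduction

The Nash social welfare of an allocation is the geometric mean of the agents' values for their bundles. When the agents share one additive valuation, maximizing it is NP-hard but admits approximation schemes [NR14, IK22]. Barman, Krishnamurthy and Vaish [BKV18a] showed that a far simpler method comes within a factor of about $1.061$: process the goods from most to least valuable, always serving a poorest agent.

This method needs numerical values to identify the poorest agent, and it needs all goods in advance to sort them. If only the ranking is available, one can use round robin. If the goods arrive online, one can serve the poorest agent without sorting; this is the online baseline in the recent study of Yang et al. [YCK+26]. Both rules are envy-free up to one good (EF1), and under identical additive valuations every EF1 allocation is an $e^{1/e}$-approximation [BKV18b, Lemma 1]. We know of no better guarantee for general $n$ in either model.

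Both models have a long history for other objectives. Ordinal algorithms have been studied for makespan [LSV96], for the minimum load [HT02], for $\ell_p$ norms on two machines [THE05], and for maximin shares [ABM16, HS21]. For the minimum load and for maximin shares, the unavoidable loss grows like $\log n$. Online makespan algorithms beat the greedy rule by keeping some machines lightly loaded [BFKV95, Alb99]. Online Nash welfare has been studied for divisible goods and non-identical agents [BGGJ22].

**Our results and techniques.** The guarantee of [BKV18a] cannot be retained in either model, and we determine what replaces it.

For *ordinal* algorithms, the optimal randomized ratio is an explicit number $\rho_n$ that tends to $\exp(e^{1-e})$ (Theorem 1). The hard instances have $n-r$ enormous goods and many equal small ones, with $r$ unknown to the algorithm. Such instances, and the response of letting the $i$th agent pick with frequency roughly proportional to $1/i$, are familiar from max-min allocation [HT02, ABM16, HS21]. We find the exact optimal frequencies for Nash welfare and show that neither other valuations nor indivisibility causes any further loss. This holds for every $n\ge2$ with randomization, and for all large $n$ without it.

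For deterministic *online* algorithms, the optimal ratio tends to $3^{1/3}$, and equals it for multiples of three above $1000$ (Theorem 2). Here the lower bound is a short example, and the work lies in showing that there is no worse one. The numerical gain over $e^{1/e}$ is small, but it identifies the optimal constant and shows that serving the poorest agent is suboptimal. We borrow the idea of deliberate imbalance from [BFKV95, Alb99]. The new difficulty is that one neglected agent can destroy the Nash welfare, so the algorithm must sometimes accept nearly equal bundles. We show that in this event almost every bundle has a dominant indivisible good, which constrains the optimum as well.

## 2 Preliminaries

**Problem instance.** There are $n\ge2$ agents and $m\ge n$ goods with values $v_1,\dots,v_m>0$. Every agent values a set $S$ at $v(S)=\sum_{j\in S}v_j$. An *allocation* $A=(A_1,\dots,A_n)$ is a partition of the goods, and $v(A_i)$ is the *load* of agent $i$.

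**Nash social welfare.** Let $\mathrm{NSW}(A)=(\prod_i v(A_i))^{1/n}$, let $A^*$ be a maximizer, and put
$$\mathrm{loss}(A)=\sum_i\ln v(A_i^*)-\sum_i\ln v(A_i).$$
For fixed $n$, the *ratio* of an algorithm is the supremum of $\mathrm{NSW}(A^*)/\mathbb E[\mathrm{NSW}(A)]$ over all $m$ and all values. By Jensen's inequality, a uniform bound $\mathbb E[\mathrm{loss}(A)]\le n\ln\rho$ implies ratio at most $\rho$.

**Ordinal and online algorithms.** An *ordinal* algorithm knows $n$, $m$ and that $v_1\ge\dots\ge v_m$, and nothing else. An *online* algorithm knows $n$ and sees the goods, with their values, one at a time in arbitrary order. It must assign each good irrevocably, without knowing whether more will come.

**Means.** We write $\mathrm{AM}_I$ and $\mathrm{GM}_I$ for arithmetic and geometric means over an index set $I$. Weighted geometric means are superadditive on nonnegative vectors: $\mathrm{GM}(x+y)\ge\mathrm{GM}(x)+\mathrm{GM}(y)$. We also write $[r]=\{1,\dots,r\}$ and $\ln^+x=\ln\max\{1,x\}$.

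**Bounding the optimum.** The next lemma is a form of weak duality for the configuration LP of Feng and Li [FL24]. With linear prices, it corresponds to the bound of Cole and Gkatzelis [CG15].

**Lemma 1.** *Fix $H>0$ and $\mu\le\ln(H/2)$. Call a good* large *if its value exceeds $H$, and* small *otherwise. Suppose the small goods have prices $p_j\ge v_j/H$ such that $\ln v(S)\le\mu+p(S)$ for every nonempty set $S$ of small goods. If there are $n-r$ large goods, then*
$$\sum_i\ln v(A_i^*)\le r\mu+\sum_{j\text{ small}}p_j+\sum_{j\text{ large}}\ln v_j.$$

*Proof.* Price each large good at $p_j=\ln v_j-\mu$. Then $\ln v(S)\le\mu+p(S)$ holds for a single large good. Adding a good $j$ to a set of value above $H$ increases the left side by at most $\ln(1+v_j/H)$. This is at most $v_j/H\le p_j$ if $j$ is small, and at most $\ln(2v_j/H)\le p_j$ if $j$ is large. So the inequality holds for all nonempty sets. Sum it over the bundles of $A^*$. ∎

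For $0<h\le H$, the *linear prices* $p_j=v_j/h$ with $\mu=\ln h-1$ satisfy the hypotheses.

## 3 Main Results

Put $\omega_1=1$ and $\omega_i=(i-1)^{i-1}/i^i$ for $i\ge2$. Given $n\ge2$, let $\kappa\in(0,1)$ be the unique number with $\sum_{i=1}^n\min\{\omega_i,\kappa\}=1$, and define
$$w_i=\min\{\omega_i,\kappa\},\qquad \rho_n=\Big(\prod_{i=1}^n\frac{\omega_i}{w_i}\Big)^{1/n}.$$
For example, $\rho_2=(4/3)^{1/2}\approx1.1547$ and $\rho_3=(108/65)^{1/3}\approx1.1844$.

**Theorem 1 (Ordinal algorithms).** *Consider $n\ge2$ agents with identical additive valuations.*

1. *Every ordinal algorithm, even a randomized one, has ratio at least $\rho_n$.*
2. *A randomized ordinal algorithm has ratio $\rho_n$. For all sufficiently large $n$, so does a deterministic one.*
3. *We have $1.1<\rho_n\le\exp(e^{1-e})$ and $\lim_{n\to\infty}\rho_n=\exp(e^{1-e})$.*

**Theorem 2 (Online algorithms).** *Consider $n\ge3$ agents with identical additive valuations. Every deterministic online algorithm has ratio at least $3^{\lfloor n/3\rfloor/n}$. For $n\ge1000$, there is a deterministic online algorithm with ratio at most $3^{1/3}$.*

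Sections 4 and 5 contain the proofs. We leave open the exact deterministic ratios for the remaining values of $n$, and the ratio of randomized online algorithms.

## 4 Ordinal Algorithms: Proof of Theorem 1

Theorem 1 identifies $\rho_n$ as the price of knowing only the ranking. We first show that $w$ solves a minimax problem (Lemma 2), which gives the lower bound (Lemma 3). We then reduce the upper bound to a condition on numbers of goods (Lemma 4), and meet that condition with and without randomness (Lemmas 5 and 6).

**Lemma 2.**

*(a) For every $r\in[n]$, $\prod_{i\le r}(rw_i)\ge\rho_n^{-n}$.*

*(b) For every probability vector $x\in\mathbb R^n$, some $r\in[n]$ satisfies $\prod_{i\le r}(rx_i)\le\rho_n^{-n}$.*

*(c) Part 3 of Theorem 1 holds.*

*Proof.* (a) Since $\prod_{i\le r}\omega_i=r^{-r}$, the left side equals $\prod_{i\le r}w_i/\omega_i$. Every ratio $w_i/\omega_i$ is at most one, and the product of all $n$ ratios is $\rho_n^{-n}$.

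(b) If some $x_i=0$, take $r=n$. Otherwise put $\sigma_r=\sum_{i\le r}\ln(x_i/w_i)$ and $w_{n+1}=0$. The identity $\ln\omega_i=-\int_{i-1}^i\ln(ey)\,dy$ shows that $\omega$ is decreasing, so $w$ is nonincreasing. Moreover,
$$\sum_r(w_r-w_{r+1})\sigma_r=\sum_iw_i\ln\frac{x_i}{w_i}\le\sum_i(x_i-w_i)=0.$$
Hence some $r$ has $w_r>w_{r+1}$ and $\sigma_r\le0$. For this $r$, we have $w_i=\omega_i$ whenever $r<i\le n$, so (a) holds with equality. The claim follows from $\sigma_r\le0$.

(c) Let $c=e^{1-e}$ and $x_i=\int_{i-1}^i\frac{dy}{e\max\{y,cn\}}$. These numbers sum to $(1+\ln(1/c))/e=1$. By Jensen's inequality, for every $r$,
$$\sum_{i\le r}\ln\frac{\omega_i}{x_i}\le\int_0^r\ln^+\frac{cn}{y}\,dy\le cn.$$
Thus (b) gives $\rho_n\le e^c$.

For the limit, the integral formula yields
$$\frac1{ei}\le\omega_i\le\frac1{e(i-1)}\qquad(i\ge2).\tag{1}$$
Let $q$ be the number of indices with $\omega_i>\kappa$. Since $\kappa\ge1/n>\omega_n$, we have $1\le q<n$ and $\omega_{q+1}\le\kappa<\omega_q$. Therefore
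$$1=q\kappa+\sum_{i=q+1}^n\omega_i\ge\frac1e\Big(\frac q{q+1}+\ln\frac{n+1}{q+1}\Big).$$
This forces $q\to\infty$, and then $q\ge(c-o(1))n$. By (1), $q\kappa\to1/e$. Hence $n\ln\rho_n=-q\ln(q\kappa)\ge(c-o(1))n$.

Finally, let $j=\lfloor n/2\rfloor$, $a=j/n\in[1/3,1/2]$ and $b=w_1+\dots+w_j$. If $b\le3/4$, then (a) with $r=j$ and the AM–GM inequality give $\rho_n\ge b^{-a}\ge(4/3)^{1/3}>1.1$. If $b>3/4$, then (a) with $r=n$, AM–GM and Pinsker's inequality give
$$\ln\rho_n\ge a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ge2(b-a)^2\ge\frac18>\ln1.1.\qquad∎$$

**Lemma 3.** *Every randomized ordinal algorithm has ratio at least $\rho_n$.*

*Proof.* Fix $m>n$. In each possible output, label the bundles $A_n,A_{n-1},\dots,A_1$ in order of their best-ranked goods, with empty bundles last. Put $x_i=\mathbb E|A_i|/m$, and take $r$ from Lemma 2(b). Give the first $n-r$ goods value $K$ and all others value $1$.

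Let $K\to\infty$. If the first $n-r$ goods lie in distinct bundles, these are $A_n,\dots,A_{r+1}$, and $\mathrm{NSW}(A)/K^{1-r/n}$ tends to $(\prod_{i\le r}|A_i|)^{1/n}$. Otherwise it tends to zero. By concavity,
$$\lim_{K\to\infty}\frac{\mathbb E[\mathrm{NSW}(A)]}{K^{1-r/n}}\le\Big(\prod_{i\le r}mx_i\Big)^{1/n}\le\frac{(m/r)^{r/n}}{\rho_n}.$$
On the other hand, we can keep the goods of value $K$ as singletons and spread the rest evenly over $r$ agents. This gives $\mathrm{NSW}(A^*)\ge K^{1-r/n}((m-n)/r)^{r/n}$. The ratio is thus at least $(1-n/m)\rho_n$, and $m$ is arbitrary. ∎

**Reduction to counting.** Our algorithms give good $n+1-i$ to agent $i$, for each $i\in[n]$. Let $y_i(\tau)$ be the number of goods that agent $i$ receives among the first $n+\tau$. In particular, $y_i(0)=1$.

**Lemma 4.** *Such an algorithm has ratio at most $\rho_n$ if, for all $r\in[n]$ and $0\le\tau\le m-n$,*
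$$\mathbb E\sum_{i\le r}\ln y_i(\tau)\ge r\ln(1+\tau/r)-n\ln\rho_n.\tag{2}$$

*Proof.* By continuity, we can scale the values so that $b_j=\min\{v_j,1\}$ satisfies $\sum_jb_j=n$. Only the first $n$ goods can then have value above $1$. Lemma 1 with linear prices and $H=h=1$ gives
$$\sum_i\ln v(A_i^*)\le\sum_{j\le n}\ln^+v_j.\tag{3}$$

Since $b$ is nonincreasing, $b_j=\Pr[J\ge j]$ for a random variable $J\in\{0,\dots,m\}$ of mean $n$. Every such distribution is a mixture of mean-$n$ distributions supported on at most two points. Consequently, $b$ is a convex combination $\sum\lambda_{r,\tau}b^{r,\tau}$ of the vectors
$$b^{r,\tau}=\Big(\underbrace{1,\dots,1}_{n-r},\ \underbrace{\tfrac r{r+\tau},\dots,\tfrac r{r+\tau}}_{r+\tau},\ 0,\dots,0\Big),$$
where $\tau=0$ represents the point mass at $n$.

Define $X_i^{r,\tau}=y_i(\tau)/(1+\tau/r)$ for $i\le r$, and $X_i^{r,\tau}=1$ for $i>r$. We claim that
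$$v(A_i)\ge\max\{1,v_{n+1-i}\}\sum\lambda_{r,\tau}X_i^{r,\tau}.$$
Under $b^{r,\tau}$, the bundle $A_i$ is worth at least $X_i^{r,\tau}$, which proves the claim when $v_{n+1-i}\le1$. Otherwise $b_{n+1-i}=1$, so every term of positive weight has $i>r$ or $\tau=0$. The sum then equals one, and the claim holds because agent $i$ owns good $n+1-i$.

By (3) and concavity of the logarithm, $\mathrm{loss}(A)\le-\sum\lambda_{r,\tau}\sum_i\ln X_i^{r,\tau}$. By (2), the expectation of the right side is at most $n\ln\rho_n$. ∎

Lemma 2(a) gives $\mathrm{GM}_{[r]}(w)\ge\rho_n^{-n/r}/r$, and also $1/\rho_n\ge\rho_n^{-n/r}$. Hence (2) follows from
$$\exp\big(\mathbb E\ln\mathrm{GM}_{[r]}(y(\tau))\big)\ge\mathrm{GM}_{[r]}(w)\,\tau+1/\rho_n.\tag{4}$$

We will use one elementary estimate. If a random variable $Y$ takes values in $[a,a+1]$ with $a\ge1$, then
$$\exp(\mathbb E\ln Y)\ge\mathbb EY-0.09.\tag{5}$$
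To see this, write $\mathbb EY=a+g$. By concavity and then superadditivity, the left side is at least $a^{1-g}(a+1)^g\ge a-1+2^g$. Finally, $2^g-g\ge(1+\ln\ln2)/\ln2>0.91$.

**Lemma 5.** *For every $n\ge2$, a randomized ordinal algorithm satisfies (2).*

*Proof.* We use standard flow rounding, as in [BCKM13]. For $1\le\tau\le m-n$, good $n+\tau$ supplies one unit of flow and has an arc to node $(i,\tau)$ for each agent $i$. Node $(i,\tau)$ has one outgoing arc, to $(i,\tau+1)$, or to the sink if $\tau=m-n$. This arc has lower bound $\lfloor w_i\tau\rfloor$ and capacity $\lceil w_i\tau\rceil$.

Sending a fraction $w_i$ of every good to agent $i$ is a feasible flow, and hence a convex combination of integral feasible flows. Sample one of these to assign the goods. Then $y_i(\tau)-1\in\{\lfloor w_i\tau\rfloor,\lceil w_i\tau\rceil\}$ has mean $w_i\tau$. By (5), $\exp(\mathbb E\ln y_i(\tau))\ge w_i\tau+0.91$. Superadditivity and $0.91>1/1.1>1/\rho_n$ give (4). ∎

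**A deterministic picking sequence.** Jefferson's apportionment rule [BY82] distributes items among candidates with weights $a_i>0$. The next item goes to a candidate minimizing $(N_i+1)/a_i$, where $N_i$ is its current count. The successive minima are nondecreasing. So if $z$ is the latest one, with $z=0$ initially, then
$$a_iz-1\le N_i\le a_iz\quad\text{for all }i.\tag{6}$$
We apply the rule at two levels, so that neighboring agents cannot all be rounded down together.

> **Algorithm 1: Alg-Ordinal**
>
> 1. Let $s=\lfloor\sqrt n\rfloor$. Split $[n]$ into intervals, called *blocks*, of between $s$ and $2s$ agents.
> 2. Give good $n+1-i$ to agent $i$, for each $i\in[n]$.
> 3. For each remaining good in order, choose a block by Jefferson's rule with weights $w(I)=\sum_{i\in I}w_i$. Then choose an agent of that block by Jefferson's rule with weights $w_i$. The goods of step 2 are not counted.

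**Lemma 6.** *For all sufficiently large $n$, Alg-Ordinal satisfies (2).*

*Proof.* All implicit constants are independent of $n$, $r$ and $\tau$. The proof of Lemma 2(c) shows that $w_i=\kappa$ for $i\le n/6$ when $n$ is large. By (1), it follows that $w_1/w_n=O(1)$, and that weights within a block differ by a factor of at most $1+\eta$, where $\eta=O(n^{-1/2})$.

Fix $\tau$ and write $y_i=y_i(\tau)$. Summing the upper bounds in (6) shows that the outer rule has $z\ge\tau$. So a block $I$ has received at least $w(I)\tau-1$ goods in step 3, and
$$\mathrm{AM}_I(y)\ge\mathrm{AM}_I(w)\,\tau+1-1/s.\tag{7}$$
Applying (6) inside $I$ gives a number $z\ge\tau-1/w(I)$ such that $y_i=w_iz+g_i$ with $g_i\in[0,1]$ for all $i\in I$. Since also $y_i\ge1$, every nonempty $P\subseteq I$ satisfies
$$\mathrm{GM}_P(y)\ge\max\{1,\ \mathrm{GM}_P(w)\,\tau-1\}.\tag{8}$$

*Whole blocks.* Let $\gamma=\mathrm{GM}_I(w)/\mathrm{AM}_I(w)\in[1-\eta,1]$ and $\underline w=\min_{i\in I}w_i$. We claim that
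$$\mathrm{GM}_I(y)\ge\gamma\,\mathrm{AM}_I(y)-0.09-O(\eta).$$
If $\underline wz<1$, then every $y_i$ lies in $\{1,2\}$, and the claim follows from (5). Otherwise apply (5) to the numbers $y_i\underline w/w_i\in[\underline wz,\underline wz+1]$. This gives
$$\mathrm{GM}_I(y)\ge\frac{\mathrm{GM}_I(w)}{\underline w}\big(\underline wz+\mathrm{AM}_I(g)-\eta-0.09\big)\ge\mathrm{GM}_I(w)z+\mathrm{AM}_I(g)-0.09-O(\eta).$$
The claim follows because $\mathrm{AM}_I(y)=\mathrm{AM}_I(w)z+\mathrm{AM}_I(g)$.

For any set $P$ of agents, put $U_P=\mathrm{GM}_P(w)\tau+0.9$. The claim and (7) show that $\mathrm{GM}_I(y)\ge U_I$ for every block $I$, when $n$ is large.

*The case $r>n/100$.* The set $[r]$ consists of whole blocks and at most one partial block $P$. By (8) and $w_1/w_n=O(1)$,
$$\ln\frac{U_P}{\mathrm{GM}_P(y)}\le\frac{1.9}{\mathrm{GM}_P(y)}=O(1/U_P)=O(1/U_{[r]}).$$
By superadditivity, the geometric mean of the numbers $U_I$ over these pieces, weighted by their sizes, is at least $U_{[r]}$. Since $|P|\le2s$,
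$$\mathrm{GM}_{[r]}(y)\ge U_{[r]}\exp\Big(-O\Big(\frac{s}{rU_{[r]}}\Big)\Big)\ge U_{[r]}-O(n^{-1/2}).$$
As $\lim1/\rho_n<0.84$, this proves (4) for large $n$.

*The case $r\le n/100$.* For $i\le r$ we have $w_i=\kappa\ge1/n$. So (8) gives $y_i\ge(1+\kappa\tau)/3\ge\frac r{3n}(1+\tau/r)$. Now (2) follows from $r\ln(3n/r)\le\frac n{100}\ln300<n\ln1.1$. ∎

Lemmas 2–6 prove Theorem 1.

**Example 1 (Two agents).** Give goods $1,5,9,\dots$ to agent 2 and the rest to agent 1. Among the first $d=\tau+2$ goods, they receive $y_2=\lceil d/4\rceil$ and $y_1=\lfloor3d/4\rfloor$. Thus $y_1\ge\frac34(d-1)$ and $y_1y_2\ge\frac34(d/2)^2$, which is (2). This sequence has the optimal ratio $2/\sqrt3$. Round robin, in contrast, loses a factor approaching $\sqrt2$ on one enormous good followed by many equal ones.

## 5 Online Algorithms: Proof of Theorem 2

Theorem 2 asserts a lower bound of $3^{\lfloor n/3\rfloor/n}$ and, for $n\ge1000$, an upper bound of $3^{1/3}$. The following example proves the lower bound.

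**Example 2 (Lower bound).** Let $r=\lfloor n/3\rfloor$, and present $n$ goods of value $1$. A deterministic algorithm with finite ratio must give them to distinct agents, since the input may end here. Now present $n-r$ goods of value $K$. As $1+aK\le(1+K)^a$ for integers $a\ge0$, the product of the algorithm's loads is at most $(1+K)^{n-r}$. The optimal product is at least $3^rK^{n-r}$. Let $K\to\infty$.

If the unit goods were divisible, the same continuation would lose a factor $(n/r)^{r/n}$, which approaches $e^{1/e}$ for $r\approx n/e$. An optimal algorithm must therefore avoid equal loads built from small goods.

**The algorithm.** From now on, $n\ge1000$ and $k=\lfloor n/7\rfloor$. Our algorithm passes over the poorest agent when the new good would leave its load close to the $(k+1)$st smallest load. It does so only when few agents are far behind.

> **Algorithm 2: Alg-Online**
>
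> Initialize $W=0$. When a good of value $v$ arrives, let $\ell$ be the smallest load and $M$ the $(k+1)$st smallest load. Let $u$ be the number of loads below $2M/3$, and let $B=\max\{\ell,W\}$. Test the conditions
>
> - **(D1)** $\ 2M/3\le\ell+v\le3M/2$;
> - **(D2)** $\ \ell>0$, $\ u\le n/40$, and $\ u\ln(M/B)\le n/11$.
>
> If both hold, give the good to an agent of load $M$ and set $W=M$. This is a *diversion at level $M$*.
>
> Otherwise, give the good to an agent of load $\ell$. This is a *greedy step*.

The quantities $\ell$, $M$, $W$ and $B$ never decrease. Every earlier good went to an agent whose load at that time was at most the current $B$. The first $n$ goods go to distinct agents. Write $\ell_f>0$ for the final minimum load and $W_f$ for the final value of $W$. We must show that
$$\mathrm{loss}(A)\le\frac{n\ln3}{3},\qquad\text{where }\frac{\ln3}{3}=0.36620\ldots$$

**Cores.** We apply Lemma 1 with a threshold $H\ge\max\{\ell_f,3W_f/2\}$. By (D1), a large good is always assigned greedily. Its recipient then has load above both $\ell_f$ and $W_f$, and receives nothing more.

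Let the *core* $C_i$ be the set of small goods in $A_i$, and put $z_i=v(C_i)$. Let $S$ be the set of agents without a large good, and let $r=|S|$. Then $z_i\ge\ell_f$ for $i\in S$ and $z_i\le\ell_f$ for $i\notin S$. Lemma 1 gives
$$\mathrm{loss}(A)\le r\mu+\sum_ip(C_i)-\sum_{i\in S}\ln z_i.\tag{9}$$
For linear prices, with the convex function $\psi(x)=x-1-\ln x$, this reads
$$\mathrm{loss}(A)\le\sum_{i\notin S}z_i/h+\sum_{i\in S}\psi(z_i/h).\tag{10}$$

The first case is that the input ends while some agent is far behind.

**Lemma 7.** *If $W_f>2\ell_f$, then $\mathrm{loss}(A)\le0.362\,n$.*

*Proof.* Scale so that $W_f=1$, and use (10) with $H=h=2$. An agent outside $S$ contributes at most $\ell_f/2<1/4$. An agent in $S$ has $z_i\le5/2$, whether its last good was greedy or diverted. If also $z_i\ge1$, it contributes at most $\psi(1/2)<0.194$. At most $k\le n/7$ agents have load below $1$.

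If $\ell_f\ge1/3$, then $\mathrm{loss}(A)/n\le\frac67\cdot\frac14+\frac17\psi(1/6)<0.352$. So assume $\ell_f<1/3$.

We first show that every diversion at a level below $2/3$ has level at most $3\ell_f/2$. Otherwise the last such diversion has level $M'\in(3\ell_f/2,\,2/3)$. At that step, $k$ agents other than the recipient have load at most $M'$. By (D2), at least $k-n/40$ of them have load at least $2M'/3>\ell_f$. These agents receive no later greedy good, because their loads exceed $\ell_f$. They receive no later diverted good, because their loads are below $2/3$. The final diversion, at level $1$, therefore has $u\ge k-n/40>n/40$, contradicting (D2).

Let $N$ agents have final load below $4/9$. At the first diversion of level at least $2/3$, we have $u\ge N$ and, by the previous paragraph, $B\le3\ell_f/2$. So (D2) gives
$$N\ln\frac4{9\ell_f}\le\frac n{11}.$$
An agent with load $z_i<1$ contributes at most $\psi(2/9)+\ln^+\frac4{9z_i}$, where $\psi(2/9)<0.727$. Every other agent now contributes at most $0.194$. Hence
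$$\mathrm{loss}(A)/n\le\tfrac67(0.194)+\tfrac17(0.727)+\tfrac1{11}<0.362.\qquad∎$$

For the rest of the section, assume $W_f\le2\ell_f$. Scale so that $\ell_f=1$, and take $H=3$. Then $z_i\in[1,5]$ for $i\in S$ and $z_i\in[0,1]$ otherwise, so $\sum_{i\in S}\ln z_i=\sum_i\ln^+z_i$.

Call agent $i$ *typical* if $3/4\le z_i<9/8$, and an *outlier* otherwise. Let $G$ be the number of outliers. The next lemma describes how the algorithm can end with few outliers.

**Lemma 8.** *Suppose $G+1<n/40$, and put $\beta=\frac98\exp\big(-\frac n{11(G+1)}\big)$. There is $\theta\le1$ such that:*

*(a) the core of every typical agent $i$ contains a good of value at least $\min\{z_i,\theta\}-\beta$;*

*(b) if $\theta<1$, then at least $n/9$ typical agents have $z_i\le\theta$.*

We first deduce the theorem, and then prove the lemma.

*Proof of Theorem 2.* By Example 2 and Lemma 7, it remains to bound the loss in the present case.

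If $r\le n/3$, use (10) with $h=3$. Since $\psi(z/3)\le\psi(1/3)$ on $[1,5]$,
$$\mathrm{loss}(A)\le\frac{n-r}3+r\Big(\ln3-\frac23\Big)=\frac n3+r(\ln3-1)\le\frac{n\ln3}3.$$

Next, for $\lambda\in\{1/e,\,3/8\}$, we have
$$\lambda z_i-\ln^+z_i\le\begin{cases}\lambda&\text{for every agent},\\ \lambda-0.07&\text{for every outlier}.\end{cases}\tag{11}$$
Indeed, the left side is increasing on $[0,1]$ and convex on $[1,5]$, so it suffices to check the points $3/4$, $1$, $9/8$ and $5$. If $G+1\ge n/40$, then (10) with $h=e$ gives
$$\mathrm{loss}(A)\le\frac ne-0.07\Big(\frac n{40}-1\Big)\le\frac{n\ln3}3,$$
because $1/e-(\ln3)/3<0.001676$ and $n\ge1000$.

We may therefore assume $r\ge(n+1)/3$ and $G+1<n/40$. We now use prices that exploit indivisibility. Set
$$\delta=\ln\tfrac98-\tfrac1{12}=0.0344\ldots,\qquad\mu=\ln3-1-3\delta=-0.0047\ldots$$
*Mark* one most valuable good in the core of each typical agent. Price the small goods by
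$$p_j=\begin{cases}\frac38v_j-\frac1{24}\min\{v_j,1\}+\delta&\text{if $j$ is marked},\\[2pt] \frac38v_j&\text{otherwise}.\end{cases}$$
All prices are at least $v_j/3$. A marked price is at least $v_j/3+\delta$, and also at least $\frac38v_j-(\frac1{24}-\delta)$, where $\frac1{24}>\delta$.

Let $Q$ be a nonempty set of small goods. If $Q$ contains at least three marked goods, then
$$\ln v(Q)\le\tfrac13v(Q)+\ln3-1\le p(Q)+\mu.$$
If it contains at most two, then
$$\ln v(Q)\le\tfrac38v(Q)+\ln\tfrac83-1\le p(Q)+\tfrac1{12}-2\delta+\ln\tfrac83-1=p(Q)+\mu.$$
So the prices satisfy the hypotheses of Lemma 1, and (9) applies.

Put $d_i=p(C_i)-\ln^+z_i-(\frac13+\delta)$. Lemma 8(a) and (11) give
$$d_i\le\begin{cases}-\frac{1-\theta}3+\frac\beta{24}&\text{if $i$ is typical and }z_i\le\theta,\\[2pt] \frac{1-\theta}{24}+\frac\beta{24}&\text{if $i$ is typical and }z_i>\theta,\\[2pt] -0.06&\text{if $i$ is an outlier}.\end{cases}$$
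By Lemma 8(b), the terms involving $1-\theta$ have nonpositive sum, since $\frac19\cdot\frac13=\frac89\cdot\frac1{24}$. Using $\mu<0$ and $r\ge(n+1)/3$, we obtain
$$\mathrm{loss}(A)\le r\mu+n\big(\tfrac13+\delta\big)+\sum_id_i\le\frac{n\ln3}3+\frac\mu3+\frac{n\beta}{24}-0.06\,G.$$

If $G\le4$, then $n\beta/24\le\frac3{64}ne^{-n/55}<0.001<-\mu/3$, since $n\ge1000$. If $G\ge5$, put $y=n/(G+1)>40$. As $ye^{-y/11}$ is decreasing for $y\ge11$,
$$\frac{n\beta}{24}=\frac3{64}\,ye^{-y/11}(G+1)\le0.05\,(G+1)\le0.06\,G.$$
In both cases, $\mathrm{loss}(A)\le(n\ln3)/3$. ∎

*Proof of Lemma 8.* The hypothesis gives $k-G>n/7-n/40>n/9$. We begin with an observation.

> (∗) If $M\ge9/8$ at some step, then more than $n/9$ typical agents have $z_i\le\ell$, where $\ell$ is the minimum load at that step.

Indeed, at least $n-k-G>n/9$ typical agents then have load at least $9/8$. Each of them must already have its large good. It received this good greedily, when its load was $z_i$, so $z_i\le\ell$. In particular, (∗) shows that $M<9/8$ whenever $\ell<3/4$.

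*Part (a).* Let $T$ be the step at which the last typical agent reaches load $3/4$. Just before this step, only the recipient and some outliers have load below $3/4$. There are at most $G+1\le k$ such agents, so $M\ge3/4$ and the step is greedy. Also $\ell<3/4$, and hence $M<9/8$.

No typical agent receives a large good at or before step $T$, since its core would then be worth less than $3/4$. The good at step $T$ therefore belongs to a typical core, and
$$2M/3<3/4\le\ell+v<9/8\le3M/2.$$
Thus (D1) holds, so (D2) fails. Since $2M/3<3/4$, we have $u\le G+1<n/40$. So either $\ell=0$, in which case $B=0$, or $u\ln(M/B)>n/11$. In both cases, $B\le\beta$ at step $T$.

Let $x_i$ be the load of a typical agent $i$ just after step $T$, so that $3/4\le x_i\le z_i$. The last good it has received by then belongs to its core and is worth at least $x_i-\beta$. Define
$$\theta=\min\big(\{1\}\cup\{x_i: i\text{ is typical and }x_i<z_i\}\big).$$
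Then $x_i\ge\min\{z_i,\theta\}$ for every typical $i$, which proves (a).

*Part (b).* Suppose that $\theta<1$ and that fewer than $n/9$ typical agents have $z_i\le\theta$. By (∗), we have $M<9/8$ whenever $\ell\le\theta$.

We claim that after step $T$, no typical agent of load at most $\theta$ receives a small good greedily. Such a step would have $3/4\le\ell\le M<9/8$, and hence $u=0$. It would also have $2M/3<\ell+v<9/8\le3M/2$. Both (D1) and (D2) would hold, so the good would be diverted. This proves the claim.

Choose a typical agent with $x_i=\theta<z_i$. Its next good after step $T$ is small, so by the claim it is diverted, at level $\theta$. Immediately afterwards, at least $k$ agents still have load at most $\theta$.

All agents eventually exceed $\theta$, since $\ell_f=1$. The last $k$ agents to exceed $\theta$ therefore do so after step $T$. Each does so in a greedy step, because $M>\theta$ once at most $k$ loads are at most $\theta$. By the claim, each typical agent among them exceeds $\theta$ by receiving a large good, and so has $z_i\le\theta$. There are at least $k-G>n/9$ such agents, a contradiction. ∎
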